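# Pup Matching: Waiting Rings and the Size of Linear Programming Formulations

Claude

*Autonomous unpublished manuscript*

Pup Matching is the problem of routing $K$ semitrailers through an $n$ node network behind cabs that each tow one or two of them. Its Network Loading (NLP) formulation is a relaxation, since it admits *waiting rings*, in which paired trailers wait for one another in a cycle. We ask whether admitting rings makes the problem easier to describe by linear inequalities, and we show that it makes it harder. We consider linear programs, with arbitrary auxiliary variables, that serve all nonnegative arc costs on the complete directed network. For fixed large $K$ and sufficiently large $n$, the smallest exact program has size $n^{\Theta(K)}$ for Pup Matching and $n^{\Theta(K\log K)}$ for its relaxation. The same orders hold for programs that need only bound the optimal cost within a fixed factor less than 2. The bounds use no complexity assumptions. The upper bound for the relaxation rests on a decomposition theorem: under positive costs, every optimal NLP routing has width $O(K\log K)$, and this order is best possible.

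## 1 Introduction

A motor carrier pays about as much to move two short trailers, or pups, behind one cab as to move a single pup. It therefore tries to route pups so that they can share cabs, changing partners at terminals along the way.

Two pups can share a cab only if both are present when it leaves. Consider a directed triangle and three pups, one starting at each node and each traveling two arcs. Every arc carries two pups, so a count of capacity calls for three cabs. Yet none of the three can depart, because each needs a pup that another must first bring.

Bossert and Magnanti [3] identified this obstruction and named it a waiting ring. They showed that deciding whether given paths and cabs can be dispatched without a ring is $\mathcal{NP}$-complete, and inferred that a usable family of ring elimination inequalities is unlikely to exist. They then developed cutting planes for the NLP formulation, which ignores rings. This approach suggests a question. *Does ignoring rings actually produce a polyhedron with a smaller linear description?* We answer it for a fixed number of pups by determining, up to constant factors in the exponent, the size of the smallest formulation of each model.

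Li, McCormick, and Simchi-Levi [12] gave a polynomial algorithm for the delivery problem with time constraints when the number of items is fixed. Our upper bound for Pup Matching is an elementary polyhedral counterpart of their result. It follows the pups through time, which is impossible in a solution with a ring. For network loading, Magnanti, Mirchandani, and Vachani [14] found complete linear descriptions of two core subproblems.

Feldman and Ruhl [7] solved the Directed Steiner Network Problem, the version of the NLP with unlimited cab capacity, in time $n^{O(K)}$. Feldmann and Marx [8] showed that its minimal solutions have cutwidth $O(K)$, and Amarilli, Groz, and Wein [1] extended this approach to walks with modular length constraints. These arguments reroute paths at no charge over arcs already purchased. A full cab permits no such rerouting, and we show that the analogous linear width bound fails for capacity two. Cavallaro, Kawarabayashi, and Kreutzer [5] do respect capacities. They prove that an Eulerian disjoint paths instance whose treewidth is large enough in terms of the number of paths has a removable cycle. Their proof passes through the directed grid theorem. We instead use the arc costs to obtain a sharp bound.

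Yannakakis [18] related the size of linear programs to nonnegative matrix factorizations, and Braun, Fiorini, Pokutta, and Steurer [4] extended this relation to approximations. Chan, Lee, Raghavendra, and Steurer [6] and Lee, Raghavendra, and Steurer [10] showed how to convert lower bounds against local reasoning into lower bounds against all linear programs. We use their method. What is particular to our setting is that, once rings are admitted, $K$ pups can encode a constraint system on an expander with order $K\log K$ vertices.

Section 2 defines the models and states the main theorem. Section 3 constructs exact formulations, and Section 4 proves the lower bounds. Section 5 discusses the scope of the results. An appendix proves a factorization lemma.

## 2 Formulation, Notation, and Main Result

### 2.1 Modeling Assumptions

Let $G=(N,A)$ be the complete directed network on $n$ nodes. Pup $k\in\{1,\dots,K\}$ has origin $O^k$ and destination $D^k$. We assume that $K\ge2$ and that the $2K$ terminals are distinct. The upper bounds use only $O^k\ne D^k$, and they extend to any subnetwork by fixing the loadings of missing arcs at zero.

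A *cab* is a pair $(a,L)$ consisting of an arc and a set of one or two pups. Its head, tail, and cost $c_a\ge0$ are those of its arc. A *routing* is a set $W$ of cabs such that the cabs towing each pup $k$ form a simple $O^k$–$D^k$ path. Its *loading* $z(W)\in\mathbb Z^A$ counts the cabs on each arc. We write $c(X)$ for the total cost of a set $X$ of cabs.

A routing is *ring free* if its cabs can be listed in one sequence in which every pup's cabs appear in path order. Pup Matching (PM) asks for a cheapest ring free routing. The NLP asks for a cheapest routing, and is equivalent to the integer program of [3]:

$$
\min\Big\{cz:\ f^k\text{ is a binary unit }O^k\text{–}D^k\text{ flow for each }k,\quad \sum_k f^k_a\le 2z_a\ \ (a\in A),\quad z\text{ integer}\Big\}.\tag{1}
$$

If the pups follow walks that use each cab of some collection at most twice in total, we can *trim* the plan to a routing by shortening each walk to a path and discarding empty cabs. Trimming does not increase the loading on any arc.

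### 2.2 Problem Statement

The two models have the loading polyhedra

$$
P_{NLP}=\operatorname{conv}\{z(W):W\text{ a routing}\}+\mathbb R^A_+,\qquad
P_{PM}=\operatorname{conv}\{z(W):W\text{ ring free}\}+\mathbb R^A_+.
$$

**Definition 1** *Let $P$ be either polyhedron and let $\rho\ge1$. A $\rho$-formulation of $P$ is a system of linear equations and inequalities, in $z$ and any auxiliary variables, whose projection $Q$ onto $z$ contains $P$ and satisfies*

$$\min_{z\in Q}cz\ \ge\ \frac1\rho\,\min_{z\in P}cz\qquad\text{for all }c\ge0.$$

*Its size is its number of inequalities. It is exact if $Q=P$.*

Let $\operatorname{size}^\rho_{PM}(n,K)$ and $\operatorname{size}^\rho_{NLP}(n,K)$ denote the least sizes of $\rho$-formulations. The LP relaxation of (1) has value half the sum of the shortest path lengths, so it is a 2-formulation of both polyhedra, of size $O(Kn^2)$. Our main result covers every smaller factor.

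**Theorem 1** *There is an absolute constant $\gamma_1$, and for each $\rho\in[1,2)$ there are constants $\gamma>0$ and $K_0$, such that for all $K\ge K_0$ and all $n\ge n_0(K,\rho)$,*

$$
n^{\gamma K}\le \operatorname{size}^\rho_{PM}(n,K)\le n^{K+2},\qquad
n^{\gamma K\ln K}\le \operatorname{size}^\rho_{NLP}(n,K)\le n^{\gamma_1K\ln K}.
$$

*Exact formulations achieve both upper bounds.*

### 2.3 Precedence Graphs and Width

The *precedence graph* $H$ of a routing $W$ is a directed multigraph on $W\cup\{*\}$. We call its arcs *links*. A pup with successive cabs $v_1,\dots,v_j$ contributes the links $(*,v_1),(v_1,v_2),\dots,(v_j,*)$. The routing is ring free exactly when $H-*$ is acyclic.

The graph $H$ is *balanced*: each vertex has equal indegree and outdegree. This degree is at most 2 at a cab. For $X\subseteq W$, let $d(X)$ be the number of links entering $X$, which equals the number leaving $X$. These $2d(X)$ links form the *boundary* of $X$. Note that $d(X)$ is also the total number of maximal runs of consecutive cabs that the pup paths have in $X$. In particular, $d(W)=K$.

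**Definition 2** *The width of $W$ is the least $w$ such that we can split $W$ in two, split each part in two, and so on down to single cabs, with $d(Z)\le w$ for every set $Z$ that occurs, including $W$.*

A ring free routing has width $K$, as we see by removing its cabs one at a time from the end of its dispatch sequence. The next theorem limits how much rings can add.

**Theorem 2** *Let $q$ be the least positive integer with $q>16K(2+\ln q)$. If all arc costs are positive, every optimal NLP routing has width at most $8(7K+q)=O(K\log K)$.*

## 3 Exact Formulations

### 3.1 Pup Matching

**Proposition 1** *$P_{PM}$ has an exact formulation of size $O(K^2n^{K+1})$.*

**Proof.** Form a directed graph on the $n^K$ vectors of pup positions. Each transition moves one pup, or two pups at a common node, along one arc of $G$. Require a unit flow from $(O^1,\dots,O^K)$ to $(D^1,\dots,D^K)$, and require $z_a$ to be at least the total flow on transitions that use $a$.

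Every ring free routing gives a path in this graph. Conversely, a unit flow dominates a convex combination of paths, and each path trims to a ring free routing. □

### 3.2 Rerouting through a Hub

In Sections 3.2 and 3.3, costs are positive and $W$ is an optimal NLP routing. For a nonempty set $S\subseteq W$, let $\operatorname{span}(S)$ be the greatest shortest path distance in $G$ from the tail of a cab of $S$ to the head of a cab of $S$.

A set of small span can serve as a hub. Pups may arrive at any of its cabs and leave from any other, and we can cheaply connect each arrival to the correct departure. The difficulty is that we save the cost of a cab only by removing *all* of its pups, and we must do so without overloading another cab. We begin with a standard consequence of Menger's theorem.

**Lemma 1** *In a balanced digraph, let $\emptyset\ne Y\subseteq X$ be vertex sets with $d(Z)\ge d(X)$ whenever $Y\subseteq Z\subseteq X$. Then there are $2d(X)$ link disjoint paths, with interior vertices in $X\setminus Y$, of the following kinds. Each link entering $X$ begins a path that ends in $Y$, and each link leaving $X$ ends a path that begins in $Y$.*

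**Proof.** Contract the complement of $X$ to a vertex $x$, contract $Y$ to a vertex $y$, and delete loops. Menger's theorem gives $d(X)$ link disjoint $x$–$y$ paths. Once we delete them, $y$ has $d(X)$ more outgoing than incoming links, $x$ has the opposite imbalance, and all other vertices are balanced. Flow decomposition gives $d(X)$ link disjoint $y$–$x$ paths. □

**Lemma 2** *Every nonempty $S\subseteq W$ lies in a set $X\subseteq W$ with*

$$d(X)\le7K\qquad\text{and}\qquad c(X)\le2K\operatorname{span}(S).$$

**Proof.** Call a set $X$ with $S\subseteq X\subseteq W$ *strict* if $d(Z)>d(X)$ whenever $S\subseteq Z\subsetneq X$. Let $X_0$ be inclusion minimal among the sets of cabs that contain $S$ and minimize $d$. It is strict, and $k_0=d(X_0)\le K$.

We maintain a strict set $X\subseteq X_0$ and a random family of $2k_0$ link disjoint trails with interior vertices in $X_0\setminus X$. Each link entering $X_0$ begins a trail that ends in $X$, and each link leaving $X_0$ ends a trail that begins in $X$. Each trail thus contains exactly one link with an end in $X$, and this is a boundary link of $X$.

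Let $\omega(e)$ be the probability that boundary link $e$ of $X$ lies on a trail. These probabilities sum to $2k_0$. Initially $X=X_0$, every trail is a single link, and every $\omega(e)$ is 1.

*Splitting.* Suppose some boundary link $e$ has $\omega(e)\ge\frac12$ and its end $v\in X$ is not in $S$. Assume that $e$ enters $X$, the other case being symmetric.

At most four links meet $v$, and one of them is $e$, so $d(X-v)\le d(X)+1$. By strictness, every set between $S$ and $X-v$ has $d\ge d(X)+1$. Let $X'$ be inclusion minimal among those with $d=d(X)+1$. Then $X'$ is strict.

Temporarily add links $(*,v)$ and $(v,*)$. In the enlarged graph, $X$ has $d(X)+1$ entering links, and every set between $X'$ and $X$ has at least that many. Apply Lemma 1 to $X'\subseteq X$. By counting, each boundary link of $X'$ lies on exactly one of the resulting paths.

Discard the path that ends with the added link $(v,*)$. In the path that begins with the added link $(*,v)$, replace that link by $e$. We now have two paths that begin with $e$, and one path for each other boundary link of $X$. Extend each random trail along the path for its boundary link, choosing between the two paths for $e$ with an independent fair coin.

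The extended trails are link disjoint and have the required form for $X'$. The value $\omega(e)$ is replaced by two values $\omega(e)/2$, one boundary link receives the value 0, and the other values carry over. Replace $X$ by $X'$.

*Counting.* The process stops, since $X$ shrinks. Each step increases both $d(X)$ and the number of positive values by one. Every positive value is $1$, $\frac12$, or $\frac14$, so there are at most $8k_0$ of them. There were $2k_0$ initially. Hence at most $6k_0$ steps occur, and the final set has $d(X)\le7k_0$.

Apply Lemma 1 once more, to $S\subseteq X$, and extend the trails to $S$. A cab of $X\setminus S$ lies on at most two of these last paths. The boundary link of such a path has its inner end outside $S$, so by the stopping rule the path is used with probability at most $\frac14$. Thus the trails miss each cab of $X\setminus S$ with probability at least $\frac12$.

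*Exchange.* The pup paths have $k_0$ maximal runs in $X_0$. Consider a run entered by link $e$ and left by link $e'$. The trail that begins with $e$ ends at a cab $x\in S$, and the trail that ends with $e'$ begins at a cab $y\in S$. Replace the run by the following sequence:

1. the interior cabs of the first trail;
2. new cabs on a shortest path from the tail of $x$ to the head of $y$;
3. the interior cabs of the second trail.

Whenever a link joins two cabs, the head of the first is the tail of the second. Each pup therefore still follows a walk from its own origin to its own destination. The trails are link disjoint, so no cab is used more than twice.

The new cabs cost at most $K\operatorname{span}(S)$. We can discard all cabs of $S$ and all missed cabs of $X\setminus S$, for an expected saving of at least $c(X)/2$. Since $W$ is optimal, $c(X)/2\le K\operatorname{span}(S)$. □

### 3.3 Balanced Cuts and the Width Bound

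We next combine Lemma 2 with the region growing technique of Leighton and Rao [11].

**Lemma 3** *Let $\beta$ assign nonnegative weights to the cabs of $W$, with total $B>0$ and no single weight above $B/2$. Then some $Y\subseteq W$ has $B/8\le\beta(Y)\le7B/8$ and $d(Y)\le7K+q$.*

**Proof.** Call a set *heavy* if its weight exceeds $B/2$. Choose a cheapest heavy set $X$ with $d(X)\le7K$; the set $W$ is a candidate. Supersets of heavy sets are heavy, so Lemma 2 gives

$$\operatorname{span}(S)\ge\frac{c(X)}{2K}\qquad\text{for every heavy set }S.\tag{2}$$

Give each link $(x,y)$ inside $X$ the length $c(x)+c(y)$. Put $u=4c(X)/q$ and $R=u(2+\ln q)$. The lengths total at most $qu$, and the choice of $q$ gives $2R<c(X)/(2K)$.

*Growing a ball.* Fix $U\subseteq X$ and $v\in U$. Let $U(t)$ contain the cabs at distance at most $t$ from $v$ in the induced graph $H[U]$. Let $\nu(t)$ count the links from $U(t)$ to $U\setminus U(t)$, and put $V(t)=\int_0^t\nu$. A link is counted for an interval of radii no longer than its length. Hence $V(t)$ is at most the total length of the links of $H[U]$ with tail in $U(t)$.

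Some $t\in[0,R]$ satisfies $\nu(t)\le V(t)/u$. Otherwise $\nu\ge1$ throughout, so $V(u)\ge u$, and integrating $V'>V/u$ gives $V(R)\ge ue^{(R-u)/u}>qu$, a contradiction. Let $U^+=U(t)$ for such a $t$. Define $U^-$ in the same way with all links reversed.

We claim that $S=U^+\cap U^-$ is not heavy. If $S=\{v\}$, this holds by hypothesis. Otherwise, any $x,y\in S$ are joined by a walk in $H[U]$ through $v$ of length at most $2R$. The cabs of this walk lead from the tail of $x$ to the head of $y$, and their cost is at most its length provided that it has a link. In the remaining case $x=y=v$, we have $c(v)\le R$, because $v$ meets a link of length at most $R$. Thus $\operatorname{span}(S)\le2R$, and (2) proves the claim.

It follows that $\beta(U^+)+\beta(U^-)\le3B/2$, so one of the two balls has weight at most $3B/4$.

*Ordering the balls.* Begin with $U=X$ and repeatedly remove a ball of weight at most $3B/4$ until $U$ is empty. When removing a ball $U^+$, mark the links from it to the rest of $U$. When removing a ball $U^-$, mark the links into it from the rest of $U$. The number marked in a step is at most $1/u$ times the length of the links that disappear from $H[U]$ in that step. In all, we mark at most $q$ links.

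List the balls of type $U^+$ in order of removal, followed by those of type $U^-$ in reverse order of removal. Every link from an earlier ball in the list to a later one was marked when the first of the two was removed. Hence every union $Y$ of an initial part of the list has $d(Y)\le d(X)+q$. Since $X$ is heavy, there is a first such union of weight at least $B/8$, and its weight is at most $B/8+3B/4$. □

**Proof of Theorem 2.** Put $w=8(7K+q)$. Since $d(W)\le w$, it suffices to split any $Z\subseteq W$ with $|Z|\ge2$ and $d(Z)\le w$ into two nonempty parts with $d\le w$. If $d(Z)\le w-2$, split off any one cab.

Otherwise, let $\beta(v)$ count the boundary links of $Z$ at $v\in Z$, and let $\beta$ vanish outside $Z$. Then $B=2d(Z)$ and $\beta(v)\le4\le B/2$. Take $Y$ from Lemma 3. Both $Z\cap Y$ and $Z\setminus Y$ have positive weight, so both are nonempty. A boundary link of either part is a boundary link of $Z$ or of $Y$. Each part therefore has at most

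$$\tfrac78\cdot2w+2(7K+q)=2w$$

boundary links, and so has $d\le w$. □

### 3.4 The Network Loading Formulation

We now write a linear program that assembles a routing from its parts, in the manner of the dynamic programming formulations of Martin, Rardin, and Campbell [15].

**Proposition 2** *Suppose that for every $c>0$ some optimal NLP routing has width at most $w$. Then $P_{NLP}$ has an exact formulation of size at most $(2Kn+1)^{4w}+O(K^2n^2)$.*

**Proof.** The *imbalance* $b(v)\in\mathbb Z^{N\times\{1,\dots,K\}}$ of a cab $v=((i,j),L)$ has entries $+1$ at $(i,k)$ and $-1$ at $(j,k)$ for $k\in L$, and zeros elsewhere. The imbalance of a collection of cabs is the sum of their imbalances. All routings have the same imbalance $b^*$.

A *state* is an integer vector $b$ with $\|b\|_1\le2w$ whose entries for each pup sum to zero. There are at most $(2Kn+1)^{2w}$ states. Introduce a variable $\xi_v\ge0$ for each possible cab, and a variable $\zeta_{b'b''}\ge0$ for each ordered pair of states whose sum is a state. Impose

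$$
\sum_{v:\,b(v)=b}\xi_v+\sum_{b'+b''=b}\zeta_{b'b''}-\sum_{b'}(\zeta_{bb'}+\zeta_{b'b})=
\begin{cases}1,&b=b^*\\0,&\text{otherwise}\end{cases}
\quad\text{for every state }b,\tag{3}
$$

$$z_a\ge\sum_L\xi_{(a,L)}\quad\text{for every }a\in A.\tag{4}$$

Fix $c>0$ and an optimal routing $W$ of width at most $w$. Each run of a pup in a set $Z\subseteq W$ contributes at most 2 to $\|b(Z)\|_1$. So $\|b(Z)\|_1\le2d(Z)$, and the imbalance of every set in the decomposition of $W$ is a state. Let $\xi$ indicate the cabs of $W$, and let $\zeta_{b'b''}$ count the splits whose first and second parts have imbalances $b'$ and $b''$. These values and $z(W)$ satisfy (3) and (4). Hence the LP value is at most $c(W)$.

Conversely, let $\pi(b)$ be the least cost of a multiset of cabs with imbalance $b$. It is finite on states because $G$ is complete. It satisfies $\pi(b(v))\le c(v)$ and $\pi(b'+b'')\le\pi(b')+\pi(b'')$. A multiset with imbalance $b^*$ contains a path for each pup, so $\pi(b^*)=c(W)$. Multiplying (3) by $\pi(b)$ and summing over states gives, for every feasible point,

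$$
c(W)=\sum_v\xi_v\,\pi(b(v))+\sum_{b',b''}\zeta_{b'b''}\big(\pi(b'+b'')-\pi(b')-\pi(b'')\big)\le cz.
$$

The projection of the LP and $P_{NLP}$ are both upward closed polyhedra in $\mathbb R_+^A$. They have the same minimum for all $c>0$, and by continuity for all $c\ge0$. They are therefore equal. □

Theorem 2 and Propositions 1 and 2 prove the upper bounds of Theorem 1.

## 4 Lower Bounds

Fix $\rho\in[1,2)$ and put $\delta=(2-\rho)/3$, so that $\rho<2-2\delta$. We construct a labeling problem that appears satisfiable on every small set of vertices but is far from satisfiable. We then encode it in the arc costs of a shipping network.

### 4.1 A Labeling Problem

Choose a prime $p\equiv1\pmod4$ so large that, with $\Delta=p-1$ and $\kappa=\lceil4\sqrt p+2\rceil$,

$$4\kappa\le\delta\Delta\qquad\text{and}\qquad p^{\delta/2}>2.$$

For every sufficiently large prime $\ell\equiv1\pmod4$, Lubotzky, Phillips, and Sarnak [13] construct a simple $(p+1)$-regular graph $\Gamma$ on $m=\ell(\ell^2-1)$ or $m=\ell(\ell^2-1)/2$ vertices. Its second largest eigenvalue is at most $2\sqrt p$, and its girth is $g\ge\frac23\log_pm$. By the prime number theorem for progressions, every interval $[M/3,M]$ with $M$ large contains such an $m$. We take $m$ large enough that

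$$h=\left\lfloor\frac m{4(p+1)}\right\rfloor\ge2.$$

By Petersen's theorem, a regular graph of positive even degree has a 2-factor. Fix one in $\Gamma$, and let $E$ be the set of the remaining $\Delta m/2$ edges. Order $E$ linearly, and let $j(v,e)\in\{1,\dots,\Delta\}$ be the rank of $e$ among the edges of $E$ at $v$. Also fix an order for the two ends of each edge.

A *label* is a polynomial over $\mathbb F_p$ of degree less than $\kappa$, and $\Sigma$ is the set of labels. Given constants $r_e\in\mathbb F_p$, a labeling $\sigma\in\Sigma^m$ of the vertices *satisfies* $e=uv\in E$ if

$$\sigma_u(j(u,e))-\sigma_v(j(v,e))=r_e.\tag{5}$$

Let $\Phi(\sigma)$ charge 1 for each satisfied edge of $E$ and 2 for each unsatisfied edge. Call a function on $\Sigma^m$ *$h$-local* if it is a sum of nonnegative functions that each depend on at most $h$ labels.

The next proof applies the argument of Grigoriev [9] and Schoenebeck [16] to constraints modeled on expander codes [17].

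**Lemma 4** *We can choose the constants $r_e$ so that (a) $\Phi(\sigma)\ge(2-\delta)|E|$ for all $\sigma$, and (b) $\Phi-\tau$ is not $h$-local for any $\tau>|E|$.*

**Proof.** (a) Choose the $r_e$ independently and uniformly. A fixed labeling satisfies at least $\delta|E|$ edges with probability at most $2^{|E|}p^{-\delta|E|}$. There are $p^{\kappa m}\le p^{\delta|E|/2}$ labelings, and the product of these two bounds is less than 1.

(b) This part holds for every choice of the $r_e$. For $\lambda\in\mathbb F_p^E$, let $\psi_\lambda$ be the combination of the left sides of (5) with coefficients $\lambda$. Let $T(\lambda)$ be the set of ends of the edges with $\lambda_e\ne0$.

Suppose that $T=T(\lambda)$ has at most $4h$ vertices. By the eigenvalue bound, the degrees in $\Gamma[T]$ sum to at most

$$(p+1)|T|^2/m+2\sqrt p\,|T|\le\kappa|T|/2.$$

So at least half the vertices of $T$ meet between 1 and $\kappa$ edges with $\lambda_e\neq0$. A label can take arbitrary values at $\kappa$ distinct points, so $\psi_\lambda$ depends on the label of each such vertex. Thus

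$$|T(\lambda)|\le4h\quad\Longrightarrow\quad\psi_\lambda\text{ depends on at least }|T(\lambda)|/2\text{ labels}.\tag{6}$$

For a set $U$ of at most $h$ vertices, let $\Lambda(U)$ contain those $\lambda$ with $|T(\lambda)|\le2h$ for which $\psi_\lambda$ depends only on labels in $U$. By (6), $\Lambda(U)$ is a vector space, and the map $\lambda\mapsto\psi_\lambda$ is injective on it. The equations $\psi_\lambda=\sum_e\lambda_er_e$, for $\lambda\in\Lambda(U)$, are therefore consistent. Let $\mu_U$ be the uniform distribution on their solutions in $\Sigma^U$.

The linear forms that are constant on these solutions are precisely the $\psi_\lambda$ with $\lambda\in\Lambda(U)$. For $U'\subseteq U$, those that depend only on $U'$ are precisely the ones with $\lambda\in\Lambda(U')$. Hence the solution space for $U$ projects onto that for $U'$, and $\mu_U$ has marginal $\mu_{U'}$.

Consider the products $\prod_{v\in U}\mathbf 1[\sigma_v=a_v]$ with $|U|\le h$ and all labels $a_v$ nonzero. They are linearly independent, and those on subsets of $U$ span the functions of the labels in $U$. Define a linear functional $\tilde{\mathbb E}$ by assigning each product its expectation under its $\mu_U$. By the marginal property, $\tilde{\mathbb E}$ agrees with $\mu_U$ on every function of the labels in $U$. It is thus nonnegative on $h$-local functions.

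However, $\mu_{\{u,v\}}$ satisfies the edge $uv\in E$ with probability 1. So $\tilde{\mathbb E}[\Phi-\tau]=|E|-\tau<0$. □

We next give each vertex a list of $s$ labels. For $y\in\Sigma^{m\times s}$ and $x\in\{1,\dots,s\}^m$, let $y_x$ be the labeling that assigns $y_{v,x_v}$ to $v$. The following lemma is a version of the results in [6] and [10]. We prove it in the appendix in the form that we need.

**Lemma 5** *Suppose that $F:\Sigma^m\to\mathbb R_+$ is not $h$-local, and that $s$ is sufficiently large in terms of $F$ and $h$. If $F(y_x)=\sum_{i=1}^M\alpha_i(x)\varphi_i(y)$ for all $x$ and $y$, with all $\alpha_i$ and $\varphi_i$ nonnegative, then $M\ge s^h$.*

### 4.2 The Shipping Network

Let $t$ be an integer with

$$1\le t\le\frac{\delta g}{32\Delta}.\tag{7}$$

Orient the cycles of the 2-factor and cut them into paths of at most $t$ vertices, called *chains*. Every cycle has at least $g>t$ vertices, so at most $2m/t$ chains suffice. No edge of $E$ joins two vertices of one chain, since it would close a cycle shorter than $g$.

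Assume that there are at most $K$ chains, and assign one pup to each. For $y\in\Sigma^{m\times s}$, define costs $c^y$ as follows. A *free* arc has cost zero.

1. Each vertex $v$ of $\Gamma$ has $s$ *tracks*. Track $i$ consists of nodes $(v,i,0),\dots,(v,i,\Delta)$. We call the last coordinate the *position*.
2. For each $e=uv\in E$ and each pair $i,i'$ of track indices, a *priced arc* $(e,i,i')$ joins two new nodes. It costs 1 if the labels $y_{u,i}$ and $y_{v,i'}$ satisfy $e$, and 2 otherwise. Free arcs enter its tail from $(u,i,j(u,e)-1)$ and $(v,i',j(v,e)-1)$. Free arcs lead from its head to $(u,i,j(u,e))$ and $(v,i',j(v,e))$.
3. If $v$ follows $u$ in a chain, free arcs lead from every $(u,i,\Delta)$ to every $(v,i',0)$.
4. Free arcs lead from the origin of a chain's pup to the start of every track of the chain's first vertex. Free arcs lead from the end of every track of its last vertex to the pup's destination. A pup with no chain has a free arc from its origin to its destination.
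5. Every other arc of $G$ costs $2|E|+1$.

The construction uses $ms(\Delta+1)+2|E|s^2+2K$ nodes. For large $n$, it fits in $G$ with $s=\lfloor n^{1/3}\rfloor$.

Each $x\in\{1,\dots,s\}^m$ defines a routing $W_x$. At every vertex $v$ of its chain, a pup follows track $x_v$. For each $e=uv\in E$, the pups of $u$ and $v$ share one cab on the priced arc $(e,x_u,x_v)$. Pups cross free arcs singly. This routing does not depend on $y$, and

$$c^yz(W_x)=\Phi(y_x).\tag{8}$$

As in Andrews's work on buy-at-bulk network design [2], large girth makes unintended routes long.

**Lemma 6** *For every $y$, every routing costs at least $(2-2\delta)|E|$ under $c^y$.*

**Proof.** We may assume that the routing costs at most $2|E|$, so it uses only free and priced arcs. For each pup with a chain, record the successive vertices whose tracks it visits, merging consecutive repetitions. The record is a walk in $\Gamma$ from the first to the last vertex of the chain.

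This walk never immediately reverses a step. Chain edges can be crossed only forward. A pup that enters $v$ by $e\in E$ arrives at position $j(v,e)$, and its position increases while it stays at $v$. To leave by $e$, it would need position $j(v,e)-1$.

Call a pup *stray* if its walk differs from its chain. In a forest, a walk without reversals is determined by its ends. The walk and chain of a stray pup therefore together contain a cycle, and the walk has at least $g-t\ge g/2$ steps. Each step on an edge of $E$ uses a priced arc, and each step on a chain edge is followed by a priced arc before any further chain step. So a stray pup uses at least $g/4$ priced arcs.

The routing has at most $2|E|$ cabs on priced arcs, and each tows at most two pups. Hence at most $16|E|/g$ pups are stray. By (7), their chains meet at most $16t\Delta|E|/g\le\delta|E|/2$ edges of $E$.

A pup that is not stray follows one entire track $x_v$ at each vertex $v$ of its chain. Choose $x_v$ arbitrarily at the other vertices. Consider an edge $e=uv\in E$ that meets no stray chain. The pups of $u$ and $v$ each use a priced arc of $e$. If they use the same arc, it is $(e,x_u,x_v)$. If they use different arcs, these cost at least 2 together. In both cases, the arcs of $e$ cost at least the charge for $e$ in $\Phi(y_x)$.

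The omitted edges have total charge at most $\delta|E|$. Lemma 4(a) completes the proof. □

### 4.3 Proof of the Lower Bounds

**Proof of Theorem 1, lower bounds.** Consider a $\rho$-formulation of size $M$ of either polyhedron, and suppose that the polyhedron contains every $z(W_x)$. Put $\tau=(2-2\delta)|E|/\rho$, which exceeds $|E|$.

By Lemma 6, the inequality $c^yz\ge\tau$ is valid for the formulation. By LP duality, there are multipliers $\varphi_0(y),\dots,\varphi_M(y)\ge0$ such that, at every feasible point,

$$c^yz-\tau=\varphi_0(y)+\sum_{i=1}^M\varphi_i(y)\cdot(\text{slack of inequality }i).$$

For each $x$, fix a feasible point that projects to $z(W_x)$. Let $\alpha_1(x),\dots,\alpha_M(x)$ be its slacks, and put $\alpha_0(x)=1$. By (8),

$$\Phi(y_x)-\tau=\sum_{i=0}^M\alpha_i(x)\varphi_i(y).$$

By Lemma 4, the function $\Phi-\tau$ is nonnegative and not $h$-local. Lemma 5 gives $M+1\ge s^h$, so $M\ge n^{h/4}$ for large $n$. Since $h$ is of order $m$, with constants depending only on $\rho$, it remains to choose $m$ and $t$.

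*Pup Matching.* Take $t=1$ and $m\in[K/3,K]$. Condition (7) holds for large $K$. Each chain is a single vertex, so every pup meets its priced cabs in the linear order of $E$. We can dispatch these cabs in that order and insert the remaining cabs, which each tow one pup, as needed. Thus every $W_x$ is ring free, and $h=\Omega(K)$.

*Network Loading.* Every $z(W_x)$ lies in $P_{NLP}$, so we may take $t=\lfloor\delta g/(32\Delta)\rfloor$. For large $m$, we have $t\ge a\ln m$, where $a>0$ depends only on $\rho$. Choose $m$ between $\frac a6K\ln K$ and $\frac a2K\ln K$. For large $K$ we have $m\ge K$, so the number of chains is at most $2m/(a\ln K)\le K$. Now $h=\Omega(K\log K)$. □

The two cases differ only in the length of the chains. A pup can serve order $\log K$ vertices because the NLP does not require a common dispatch order for the cabs that it shares.

**Corollary 1** *For every sufficiently large $K$, some instance with $K$ pups and positive costs has only optimal NLP routings of width $\Omega(K\log K)$. Thus Theorem 2 is tight up to a constant factor.*

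**Proof.** Fix $K$ and a large $n$. If every positive cost vector has an optimal routing of width at most $w$, Proposition 2 gives an exact formulation of size at most $n^{5w}$. Theorem 1 with $\rho=1$ then gives $5w\ge\gamma K\ln K$. □

## 5 Conclusions

For a fixed large number of pups on a large directed network, admitting waiting rings raises the exponent of the smallest linear program from order $K$ to order $K\log K$. The worst case width of an optimal routing rises in the same way. In each model, guaranteeing any fixed factor below 2 already requires an exponent of the same order as an exact description. In particular, no family of cutting planes for (1) with fewer than $n^{\gamma K\ln K}$ members, counted together with the original constraints, guarantees the factor $\rho$.

These results concern one system of constraints that serves all cost vectors. They are not lower bounds on running time, since a large system might have an efficient separation routine. They are also consistent with the argument in [3] against ring elimination inequalities, in which the number of pups is part of the input.

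Our lower bounds use asymmetric costs and networks much larger than $K$. We do not know whether the logarithmic factor persists for symmetric costs or on planar networks.

## A Factorization Proof

**Proof of Lemma 5.** All expectations are over uniform distributions.

*Normalization.* Scale $F$ so that $F\le1$. The $h$-local functions form a finitely generated, and hence closed, convex cone. By separation, there are a function $\chi:\Sigma^m\to[-1,1]$ and a number $\eta>0$, both independent of $s$, such that $\mathbb E[\chi F]=-3\eta$ and $\mathbb E[\chi F']\ge0$ for every $h$-local $F'$.

Discard terms with $\varphi_i\equiv0$, and rescale the others so that $\mathbb E\varphi_i=1$. For each $x$, the labeling $y_x$ is uniform, so $\sum_i\alpha_i(x)=\mathbb EF\le1$. Put $\theta_i(x)=\mathbb E_y[\varphi_i(y)\chi(y_x)]$. Then $\theta_i\ge-1$ and

$$-3\eta=\sum_i\mathbb E_x[\alpha_i(x)\theta_i(x)].\tag{9}$$

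Let $C=m(h+1)\eta^{-2}\ln s$, which is at least 1 for large $s$. We show that every term satisfies

$$\mathbb E_x[\alpha_i\theta_i]\ge-2\eta\,\mathbb E_x\alpha_i-(C/s)^{h+1}.\tag{10}$$

*Terms with a large value.* Suppose that $\varphi_i(y)>s^{h+1}$ for some $y$. Since $\alpha_i(x)\varphi_i(y)\le1$, we have $\alpha_i\le s^{-(h+1)}$ everywhere, and (10) follows.

*Bounded terms.* Suppose that $\varphi=\varphi_i\le s^{h+1}$. For a set $J$ of coordinates of $y$, let $\varphi_J$ be the conditional expectation of $\varphi$ given those coordinates. Put $I(J)=\mathbb E[\varphi_J\ln\varphi_J]$. By Jensen's inequality, $I$ is nondecreasing in $J$, and it lies between 0 and $(h+1)\ln s$.

Starting from $J=\emptyset$, add a set of at most $m$ coordinates whenever doing so raises $I$ by more than $\eta^2$. The process ends with $|J|\le C$.

For each $x$, let $T=\{(v,x_v):1\le v\le m\}$. The difference $I(J\cup T)-I(J)\le\eta^2$ is the relative entropy of the density $\varphi_{J\cup T}$ with respect to $\varphi_J$. Pinsker's inequality gives $\mathbb E|\varphi_{J\cup T}-\varphi_J|\le2\eta$. The function $\chi(y_x)$ depends only on the coordinates in $T$, and the coordinates are independent. Therefore

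$$
\theta_i(x)=\mathbb E[\varphi_{J\cup T}\,\chi(y_x)]\ \ge\ \mathbb E[\varphi_J\,\chi(y_x)]-2\eta\ =\ \mathbb E[\varphi_{J\cap T}\,\chi(y_x)]-2\eta.
$$

If $|J\cap T|\le h$, then $\varphi_{J\cap T}$ is an $h$-local function of $y_x$, and so $\theta_i(x)\ge-2\eta$.

Any $h+1$ given coordinates all lie in $T$ with probability at most $s^{-(h+1)}$ over $x$. Hence $|J\cap T|>h$ with probability at most $(C/s)^{h+1}$. In that event we use $\alpha_i\theta_i\ge-1$. This proves (10).

*Summation.* Substituting (10) in (9) gives $M\ge\eta\,(s/C)^{h+1}$. Since $C=O(\log s)$, this is at least $s^h$ for large $s$. □
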